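\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\IK}{\mathcal{IK}}
\newcommand{\wmaj}{\stackrel{w}{\preccurlyeq}}
\newcommand{\maj}{\stackrel{m}{\preccurlyeq}}

\begin{document}
\title{Stochastic orderings between inverted-Kumaraswamy mixtures with overlapping parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two finite mixtures of inverted-Kumaraswamy distributions with shape parameters $\alpha$ and $\beta$. Bhakta, Kundu, Kayal and Alizadeh proved the likelihood ratio order when the parameters of the two mixtures are completely separated. We prove it under finitely many inequalities between weighted averages of the parameters. These inequalities are strictly weaker than separation, and they allow both shape parameters to overlap at once. When $\beta$ is common, they are necessary and sufficient for the order to hold after every screening that removes the components with large $\alpha$. If, in addition, the ratio of the mixing proportions is unimodal in $\alpha$, a single moment inequality is equivalent to the order itself. For common $\beta$ we obtain the corresponding characterizations of the hazard rate order, and we determine, for every $\beta>0$, exactly when majorization of the parameters guarantees the usual stochastic order. Examples and a counterexample accompany the results.
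\end{abstract}

\noindent{\bf Keywords:} finite mixtures; likelihood ratio order; hazard rate order; mean inactivity time order; majorization.

\noindent{\bf Mathematics Subject Classification:} 60E15, 90B25.

\section{Introduction}

A finite mixture model (FMM) describes a population that consists of a few homogeneous groups, when the group of an observed unit is unknown; see \cite{MP}. Two such populations often have to be compared, as in the following situations.
\begin{itemize}
\item Two suppliers deliver items from several production lines each, and a buyer wants to know whose items last longer.
\item Two devices work under several stress regimes, which they meet with different probabilities.
\end{itemize}
In neither situation need every group of one population be better than every group of the other. The better supplier may well have one poor line. It is therefore desirable to have ordering criteria that weigh the groups by their proportions.

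Many comparison results for FMMs are available. \cite{AZ} and \cite{NA} treated mixtures of stochastically ordered baseline distributions. \cite{HF} used chain majorization for several semiparametric families. Majorization conditions were developed further by \cite{NT}, by \cite{SBB} for generalized Lehmann components, and by \cite{KBB} for general components. Location-scale components were studied by \cite{BKF} and \cite{BTDK}. In another direction, \cite{Yu} gave necessary and sufficient conditions for ordering one member of an exponential family against a mixture from that family. His argument uses relative log-concavity to reduce the comparison to the left end of the support. \cite{De} obtained such endpoint reductions under weaker assumptions on the shape of the likelihood ratio.

The inverted-Kumaraswamy distribution $\IK(\alpha,\beta)$ of \cite{AEA} has distribution function
\begin{equation}\label{eq:cdf}
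F(x;\alpha,\beta)=\bigl(1-(1+x)^{-\alpha}\bigr)^{\beta},\qquad x>0,\quad \alpha,\beta>0 .
\end{equation}
In the variable $t=\log(1+x)$ it is the generalized exponential distribution of \cite{GK}. Let $R$ be a mixture of the laws $\IK(\alpha_i,\beta_i)$ with proportions $p_i$, and let $R^*$ be a second mixture with starred parameters. \cite{BKKA} studied orderings between $R$ and $R^*$. Their Theorem 3.12 has both the most general model and the strongest order in that paper. It states that $R$ dominates $R^*$ in the likelihood ratio order if
\begin{equation}\label{eq:old}
\max_i\alpha_i\le\min_j\alpha_j^*\quad\text{and}\quad \max_j\alpha_j^*\beta_j^*\le\min_i\alpha_i\beta_i .
\end{equation}
The closest later work that we know is \cite{BGSK}, on exponentiated location-scale components. Applied in the variable $t$, their Theorem 3.2 gives the reversed hazard rate order under the weaker condition
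\begin{equation}\label{eq:sep}
\max_i\alpha_i\le\min_j\alpha_j^*\quad\text{and}\quad \max_j\beta_j^*\le\min_i\beta_i .
\end{equation}
Their Theorem 3.3 gives the likelihood ratio order if, in addition, all the $\alpha_i$ and $\alpha_j^*$ are equal. Conditions \eqref{eq:old} and \eqref{eq:sep} force each component of $R$ to dominate each component of $R^*$, and neither involves the proportions.

Our aim is to remove this separation. The main result, Theorem \ref{thm:main}, gives the likelihood ratio order when extreme parameter values in \eqref{eq:sep} are replaced by suitable weighted averages. All three parameter vectors may be heterogeneous, and both inequalities in \eqref{eq:sep} may fail. For fixed $\beta\ne1$ the family \eqref{eq:cdf} does not have the exponential form in $\alpha$ that \cite{Yu} uses. We rely instead on a concavity property of a second derivative of the normalized density (Lemma \ref{lem:key}), which holds for every $\beta>0$.

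Section \ref{sec:pre} collects definitions and two general lemmas. Section \ref{sec:res} describes the model and has three subsections, the first two of which assume a common $\beta$. Subsection \ref{sec:one} finds the exact range of validity of the majorization result that \cite{BKKA} state for $\beta<1$. Subsection \ref{sec:two} characterizes four orders for mixtures subject to screening, and for a single pair of mixtures whose proportions have a unimodal ratio. One of the four is the hazard rate order, which \cite{BKKA} proposed for future study. Subsection \ref{sec:three} contains the main theorem. Its conditions are sufficient in general, and with a common $\beta$ they reduce to the exact conditions of Subsection \ref{sec:two}. The proofs are in the Appendix.

The words increasing and decreasing are meant in the weak sense. We write $y_+=\max(y,0)$ and $\bm\alpha^r=(\alpha_1^r,\dots,\alpha_n^r)$, and $\delta_x$ is the unit mass at $x$. For a function $g$ on $(0,\infty)$ we put $Dg(s)=sg'(s)$.

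\section{Definitions and prerequisites}\label{sec:pre}

Let $X$ and $Y$ have positive densities $f_X,f_Y$ on $(0,\infty)$, distribution functions $F_X,F_Y$ and survival functions $\bar F_X,\bar F_Y$.

\begin{definition}
We say that $X$ is smaller than $Y$ in the
\begin{itemize}
\item[(i)] usual stochastic order, $X\le_{st}Y$, if $\bar F_X\le\bar F_Y$;
\item[(ii)] hazard rate order, $X\le_{hr}Y$, if $\bar F_Y/\bar F_X$ is increasing;
\item[(iii)] reversed hazard rate order, $X\le_{rh}Y$, if $F_Y/F_X$ is increasing;
\item[(iv)] likelihood ratio order, $X\le_{lr}Y$, if $f_Y/f_X$ is increasing.
\end{itemize}
\end{definition}

Order (iv) implies (ii) and (iii), and each of these implies (i); see \cite{SS}.

\begin{definition}[\citealp{MOA}]
Let $x_{(1)}\le\dots\le x_{(n)}$ be the ordered entries of $\bm x\in\mathbb R^n$. We write $\bm y\wmaj\bm x$ (weak supermajorization) if $\sum_{i\le l}x_{(i)}\le\sum_{i\le l}y_{(i)}$ for $l=1,\dots,n$. We write $\bm y\maj\bm x$ (majorization) if, moreover, equality holds for $l=n$.
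\end{definition}

For positive vectors, $(\bm x,\bm y)\in\mathcal L_n$ means that $(x_i-x_j)(y_i-y_j)\le0$ for all $i,j$.

\begin{definition}\label{def:mit}
Let $\mu=\sum_i w_i\delta_{x_i}$ and $\mu^*=\sum_j w_j^*\delta_{x_j^*}$ be nonempty finite sums with positive points and positive weights. The lower mean of $\mu$ is
\[
M_\mu(c)=\frac{\sum_{i:\,x_i\le c}w_ix_i}{\sum_{i:\,x_i\le c}w_i},\qquad c\ge\min_i x_i .
\]
We write $\mu\le_{mit}\mu^*$ if $\min_i x_i\le\min_j x_j^*$ and $M_\mu(c)\le M_{\mu^*}(c)$ for all $c\ge\min_j x_j^*$.
\end{definition}

After normalization this is the mean inactivity time order; see \cite{KA}. Lower means change only at the atoms, so the relation consists of finitely many inequalities.

The first lemma is Abel's summation by parts.

\begin{lemma}\label{lem:abel}
Let $y_i,z_i$, $1\le i\le N$, be real numbers, and let $h$ be positive and decreasing on $\{z_1,\dots,z_N\}$. Then $\sum_i h(z_i)y_i$ is a linear combination of the partial sums $\sum_{i:\,z_i\le z_l}y_i$, $1\le l\le N$, with nonnegative coefficients that are not all zero.
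\end{lemma}

\begin{proof}
Let $\zeta_1<\dots<\zeta_K$ be the distinct values of the $z_i$. Give the partial sum up to $\zeta_l$ the coefficient $h(\zeta_l)-h(\zeta_{l+1})$ if $l<K$, and $h(\zeta_K)$ if $l=K$.
\end{proof}

A positive function $g$ on $(0,\infty)$ is \emph{geometrically concave} if $y\mapsto\log g(e^y)$ is concave. For smooth $g$ this means $D^2\log g\le0$. The next lemma is an instance of the composition technique of total positivity \citep{Ka}. For $\psi(s)=e^{-s}$ its conclusion is the Laplace transform ratio order of \cite{SW}.

\begin{lemma}\label{lem:tp}
Let $\psi\in C^2(0,\infty)$ tend to $0$ at infinity, and let $\psi''$ be positive and geometrically concave. If $\mu\le_{mit}\mu^*$ as in Definition \ref{def:mit}, then
\[
\frac{\sum_i w_i\psi(x_it)}{\sum_j w_j^*\psi(x_j^*t)}\quad\text{is increasing in }t>0 .
\]
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

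\section{The model and the ordering results}\label{sec:res}

Let $R$ and $R^*$ have distribution functions
\[
F_R(x)=\sum_{i=1}^{n}p_iF(x;\alpha_i,\beta_i),\qquad
F_{R^*}(x)=\sum_{j=1}^{n^*}p_j^*F(x;\alpha_j^*,\beta_j^*),
\]
where $\bm p$ and $\bm p^*$ are probability vectors with positive entries. The numbers $n$ and $n^*$ may differ. Throughout,
\[
a=\min_j\alpha_j^*,\qquad b=\min_i\beta_i,\qquad t=\log(1+x).
\]
Define
\[
k_\beta(s)=e^{-s}\Bigl(\frac{1-e^{-s}}{s}\Bigr)^{\beta-1},\qquad
\psi_\beta(y)=1-\bigl(1-e^{-y^{1/\beta}}\bigr)^{\beta}.
\]
The survival function and the density of $R$ are then
\begin{equation}\label{eq:rep}
\bar F_R(x)=\sum_i p_i\,\psi_{\beta_i}\bigl(\alpha_i^{\beta_i}t^{\beta_i}\bigr),\qquad
f_R(x)=\frac{e^{-t}}{t}\sum_i p_i\beta_i(\alpha_it)^{\beta_i}k_{\beta_i}(\alpha_it).
\end{equation}
The following lemma is the analytic basis of all our results.

\begin{lemma}\label{lem:key}
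For every $\beta>0$, the functions $k_\beta$ and $\psi_\beta$ have negative first derivatives and tend to $0$ at infinity. Their second derivatives are positive and geometrically concave.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{Orderings under heterogeneity in one parameter}\label{sec:one}

This subsection and the next use the following setting.

\begin{assumption}\label{ass}
All the $\beta_i$ and $\beta_j^*$ are equal to one number $\beta>0$.
\end{assumption}

Write $S_r=\sum_i p_i\alpha_i^r$ and $S_r^*=\sum_j p_j^*(\alpha_j^*)^r$. As in \cite{Yu}, the behaviour at the origin supplies necessary conditions.

\begin{lemma}\label{lem:nec}
Under Assumption \ref{ass}, $R^*\le_{st}R$ implies $S_\beta\le S_\beta^*$, and $R^*\le_{rh}R$ implies $S_{\beta+1}/S_\beta\le S_{\beta+1}^*/S_\beta^*$.
\end{lemma}

\begin{proof}
Since $(1-e^{-s})^\beta=s^\beta(1-\beta s/2+O(s^2))$, we have, as $t\downarrow0$,
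\[
\frac{F_R(x)}{F_{R^*}(x)}=\frac{S_\beta}{S_\beta^*}\Bigl[1+\frac\beta2\Bigl(\frac{S_{\beta+1}^*}{S_\beta^*}-\frac{S_{\beta+1}}{S_\beta}\Bigr)t+O(t^2)\Bigr].
\]
The ratio is at most $1$ in the first case and increasing in the second.
\end{proof}

Theorem 3.3 of \cite{BKKA} deduces $R^*\le_{st}R$ from $\bm\alpha^*\wmaj\bm\alpha$ when $\beta<1$, $\bm p^*=\bm p$ and $(\bm\alpha,\bm p),(\bm\alpha^*,\bm p)\in\mathcal L_n$. We determine when such a deduction is valid for an arbitrary $\beta$. We also allow powers of the parameters to be majorized, in the spirit of \cite{BTDB}.

\begin{theorem}\label{thm:maj}
Let Assumption \ref{ass} hold with $n^*=n$. Fix $\bm\alpha$, $\bm p$ and $r>0$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $R^*\le_{st}R$ whenever $(\bm\alpha^*)^r\wmaj\bm\alpha^r$ and $\bm p^*=\bm p$.
\item[(ii)] $R^*\le_{st}R$ whenever $(\bm\alpha^*)^r\wmaj\bm\alpha^r$ and $\bm p^*\maj\bm p$.
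\item[(iii)] $p_i\alpha_i^{(\beta-r)_+}\ge p_j\alpha_j^{(\beta-r)_+}$ whenever $\alpha_i<\alpha_j$.
\end{itemize}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

For $r\ge\beta$, condition (iii) is just $(\bm\alpha,\bm p)\in\mathcal L_n$. In that range sufficiency is a convexity argument of the kind used by \cite{NT} and \cite{KBB}. The further content of the theorem is the range $r<\beta$ and the necessity. For equal proportions and a nonconstant $\bm\alpha$, condition (iii) holds exactly when $r\ge\beta$, so the exponent $\beta$ cannot be lowered.

Chain majorization of matrices implies majorization of each row. Hence the case $r=1$ contains Theorems 3.3--3.6 of \cite{BKKA}, with no condition on the arrangement of the starred or the intermediate matrices. The case $r=\beta$, $\bm\alpha^*=\bm\alpha$ contains their Theorem 3.1.

\begin{example}
Let $\bm\alpha=(2,3)$ and $\bm p=(0.7,0.3)$. Counterexample 3.4 of \cite{BKKA} shows graphically that the majorization result fails for these vectors at $\beta=100$. By Theorem \ref{thm:maj}, statement (ii) with $r=1$ holds if and only if $\beta\le1+\log(7/3)/\log(3/2)\approx3.09$.
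\end{example}

\subsection{Orderings under heterogeneity in two parameters}\label{sec:two}

Now let $(\bm p,\bm\alpha)$ and $(\bm p^*,\bm\alpha^*)$ be arbitrary. Components with large $\alpha$ are the short-lived ones. Let $R^{[c]}$ be the \emph{screened} mixture, obtained by discarding the components with $\alpha_i>c$ and renormalizing the remaining proportions. Put
\[
S_r(c)=\sum_{i:\,\alpha_i\le c}p_i\alpha_i^r,
\]
and define $R^{*[c]}$ and $S_r^*(c)$ in the same way. The function $\bar F_R(x)$ is of order $e^{-t\min_i\alpha_i}$ at infinity. The hypothesis $\min_i\alpha_i\le a$ below is therefore necessary even for $R^*\le_{st}R$.

\begin{theorem}\label{thm:screen}
Let Assumption \ref{ass} hold, and let $\min_i\alpha_i\le a$.
\begin{itemize}
\item[(i)] We have $R^{*[c]}\le_{hr}R^{[c]}$ for all $c\ge a$ if and only if $R^{*[c]}\le_{st}R^{[c]}$ for all $c\ge a$, and this holds if and only if
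\begin{equation}\label{eq:hr}
\frac{S_\beta(c)}{S_0(c)}\le\frac{S_\beta^*(c)}{S_0^*(c)}\qquad\text{for all }c\ge a .
\end{equation}
\item[(ii)] We have $R^{*[c]}\le_{lr}R^{[c]}$ for all $c\ge a$ if and only if $R^{*[c]}\le_{rh}R^{[c]}$ for all $c\ge a$, and this holds if and only if
\begin{equation}\label{eq:lr}
\frac{S_{\beta+1}(c)}{S_\beta(c)}\le\frac{S_{\beta+1}^*(c)}{S_\beta^*(c)}\qquad\text{for all }c\ge a .
\end{equation}
\end{itemize}
In particular, \eqref{eq:hr} implies $R^*\le_{hr}R$, and \eqref{eq:lr} implies $R^*\le_{lr}R$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

For many pairs of mixtures only the last of these inequalities matters, and screening drops out of the statement. Let $z_1<\dots<z_N$ be the distinct values among all the $\alpha_i$ and $\alpha_j^*$. Let $\pi_l$ and $\pi_l^*$ be the total proportions, possibly zero, that the two mixtures give to $z_l$. Put $L_l=\pi_l^*/\pi_l\in[0,\infty]$. We say that the \emph{ratio of the proportions is unimodal} if $L_1\le\dots\le L_{l_0}\ge\dots\ge L_N$ for some $l_0$.

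\begin{theorem}\label{thm:uni}
Let Assumption \ref{ass} hold, and let the ratio of the proportions be unimodal. Then
\begin{align*}
R^*\le_{hr}R&\iff R^*\le_{st}R\iff S_\beta\le S_\beta^*,\\
R^*\le_{lr}R&\iff R^*\le_{rh}R\iff S_{\beta+1}/S_\beta\le S_{\beta+1}^*/S_\beta^* .
\end{align*}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Suppose that no $\alpha_i$ lies strictly between $\min_j\alpha_j^*$ and $\max_j\alpha_j^*$. Then $L_l=\infty$ strictly inside this interval and $L_l=0$ outside it, so the ratio is unimodal for all proportions. This covers every homogeneous $R^*$; the special case $n^*=1$, $\beta=1$ follows from \citet[Example 4]{Yu}. It also covers every pair of two-component mixtures whose matrices $(\bm p,\bm\alpha)$ and $(\bm p^*,\bm\alpha^*)$ are related by chain majorization as in Theorem 3.4 of \cite{BKKA}. For such pairs Theorem \ref{thm:uni} decides, for every $\beta>0$, whether $R$ dominates $R^*$ in each of the four orders.

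\begin{example}
In Example 3.4 of \cite{BKKA}, $\beta=1/2$, $\bm p=(0.6,0.4)$, $\bm\alpha=(1,9)$, $\bm p^*=(0.46,0.54)$ and $\bm\alpha^*=(6.6,3.4)$, and the conclusion is $R^*\le_{st}R$. Here $S_{1/2}=1.8<S_{1/2}^*\approx2.18$, so in fact $R^*\le_{hr}R$. On the other hand, $S_{3/2}/S_{1/2}=19/3$ exceeds $S_{3/2}^*/S_{1/2}^*\approx5.14$, so $R^*\le_{rh}R$ fails.
\end{example}

Unimodality cannot be omitted from Theorem \ref{thm:uni}, even when $\min_i\alpha_i<a$.

\begin{counterexample}
Take $\beta=1$, $\bm\alpha=(1,3)$, $\bm p=(1/20,19/20)$, $\bm\alpha^*=(2,4)$ and $\bm p^*=(1/2,1/2)$. Then $S_1=2.9<3=S_1^*$ and $S_2/S_1=86/29<10/3=S_2^*/S_1^*$. However, $\bar F_R(1)=23/160<25/160=\bar F_{R^*}(1)$, so even $R^*\le_{st}R$ fails.
\end{counterexample}

\begin{remark}
Suppose instead that $\alpha$ is common and the $\beta_i$ vary. Then $1/((1+R)^\alpha-1)$ is the mixture of the laws $\IK(\beta_i,1)$ with proportions $p_i$. This decreasing transformation reverses the direction of the four orders and interchanges $hr$ with $rh$. Theorems \ref{thm:maj}--\ref{thm:uni}, used with common second parameter $1$, therefore apply to this model as well.
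\end{remark}

\subsection{Orderings under heterogeneity in three parameters}\label{sec:three}

We now drop Assumption \ref{ass}. Recall that $a=\min_j\alpha_j^*$ and $b=\min_i\beta_i$. Introduce the weights
\begin{equation}\label{eq:q}
q_i=p_i\beta_i\Bigl(\frac{\alpha_i}{a}\Bigr)^{\beta_i},\qquad
q_j^*=p_j^*\beta_j^*\Bigl(\frac{\alpha_j^*}{a}\Bigr)^{\min(\beta_j^*,\,b)},
\end{equation}
and the measures
\[
\mu_\gamma=\sum_{i:\,\beta_i\le\gamma}q_i\,\delta_{\alpha_i},\qquad
\mu_\gamma^*=\sum_{j:\,\beta_j^*\le\gamma}q_j^*\,\delta_{\alpha_j^*}.
\]
The two conditions of our main result are averaged versions of the two inequalities in \eqref{eq:sep}.

\begin{theorem}\label{thm:main}
Let $R$ and $R^*$ be any two finite mixtures with $\IK$ components. Assume that
\begin{itemize}
\item[(C1)] $\mu_{\beta_i}\le_{mit}\mu^*_{\beta_j^*}$ for all $i$ and $j$;
\item[(C2)] $\displaystyle\frac{\sum_{j:\,\alpha_j^*\le c}q_j^*\beta_j^*}{\sum_{j:\,\alpha_j^*\le c}q_j^*}\le b$ for all $c\in\{\alpha_1^*,\dots,\alpha_{n^*}^*\}$.
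\end{itemize}
Then $R^*\le_{lr}R$. Consequently $R^*\le_{hr}R$, $R^*\le_{rh}R$ and $R^*\le_{st}R$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Under Assumption \ref{ass}, condition (C2) holds trivially, and (C1) says that $\min_i\alpha_i\le a$ and \eqref{eq:lr} holds. The conditions are then necessary in the senses of Theorems \ref{thm:screen} and \ref{thm:uni}. They are not necessary in general: (C2) fails if the two mixtures coincide and $\bm\beta$ is nonconstant.

The next corollary shows that a criterion that ignores the proportions cannot go beyond \eqref{eq:sep}.

\begin{corollary}\label{cor}
Fix $\bm\alpha,\bm\beta,\bm\alpha^*,\bm\beta^*$, and let $\preceq$ be any one of $\le_{st}$, $\le_{hr}$, $\le_{rh}$, $\le_{lr}$. Then $R^*\preceq R$ for all $\bm p$ and $\bm p^*$ if and only if \eqref{eq:sep} holds.
\end{corollary}

\begin{proof}
Condition \eqref{eq:sep} implies (C1) and (C2), since a weighted mean lies between the extreme values. Conversely, suppose that $R^*\le_{st}R$ for all proportions. Letting $p_i\to1$ and $p_j^*\to1$ gives $(1-e^{-\alpha_it})^{\beta_i}\le(1-e^{-\alpha_j^*t})^{\beta_j^*}$ for all $t>0$. Now $t\downarrow0$ yields $\beta_i\ge\beta_j^*$, and $t\to\infty$ yields $\alpha_i\le\alpha_j^*$.
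\end{proof}

Condition \eqref{eq:old} gives $\beta_i\ge(\alpha_j^*/\alpha_i)\beta_j^*\ge\beta_j^*$, so it implies \eqref{eq:sep}. Theorem \ref{thm:main} thus contains Theorem 3.12 of \cite{BKKA} and, after the two mixtures are interchanged, their Theorem 3.11. In the following example all the inequalities in \eqref{eq:old} and \eqref{eq:sep} fail.

\begin{example}
Let
\begin{align*}
\bm\alpha&=(\tfrac12,\tfrac32,5),&\bm\beta&=(1,2,1),&\bm p&=(0.9,0.05,0.05),\\
\bm\alpha^*&=(1,2,4),&\bm\beta^*&=(\tfrac12,\tfrac32,\tfrac12),&\bm p^*&=(0.6,0.1,0.3).
\end{align*}
Then $a=b=1$, $\bm q=(0.45,0.225,0.25)$ and $\bm q^*=(0.3,0.3,0.3)$. The lower means are as follows.
\[
\begin{array}{c|ccccc}
c&1&3/2&2&4&5\\\hline
\mu_1&1/2&1/2&1/2&1/2&59/28\\
\mu_2&1/2&5/6&5/6&5/6&145/74\\\hline
\mu^*_{1/2}&1&1&1&5/2&5/2\\
\mu^*_{3/2}&1&1&3/2&7/3&7/3
\end{array}
\]
In each column both unstarred means are smaller than both starred means, so (C1) holds. The three averages in (C2) are $1/2$, $1$ and $5/6$. Hence $R^*\le_{lr}R$, although the component $\IK(5,1)$ of $R$ is stochastically smaller than the component $\IK(2,3/2)$ of $R^*$. The components do not form a stochastically ordered chain either, because the distribution functions of $\IK(1/2,1)$ and $\IK(3/2,2)$ cross.
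\end{example}

\section{Concluding remarks}

The likelihood ratio order between two $\IK$ mixtures follows from finitely many comparisons of weighted averages of their parameters. Separation is needed only if the order is to hold for all mixing proportions. With a common $\beta$, the comparisons characterize the order under screening, and they characterize the order itself when the ratio of the proportions is unimodal.

All the proofs use only the variable $t$. The results therefore hold for components of the generalized Lehmann form $(1-\bar G^{\alpha})^\beta$, where $G$ has a positive density on an interval; one takes $t=-\log\bar G(x)$.

We have not found a necessary and sufficient condition for a single pair of mixtures with unrestricted parameters. It would also be of interest to have criteria of the present kind for the ageing faster and variability orders.

\appendix
\section{Appendix}

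\begin{proof}[\bf Proof of Lemma \ref{lem:tp}]
Put $U(c)=\sum_i w_i(c-x_i)_+$ and $U^*(c)=\sum_j w_j^*(c-x_j^*)_+$. Both vanish outside $I=(\min_i x_i,\infty)$. If $c>\min_j x_j^*$ is not an atom, then
\[
\frac{U'(c)}{U(c)}=\frac1{c-M_\mu(c)}\le\frac1{c-M_{\mu^*}(c)}=\frac{(U^*)'(c)}{U^*(c)} .
\]
For $c\le\min_j x_j^*$ we have $U^*(c)=0$. Hence the continuous function $\rho=U^*/U$ is increasing on $I$.

The function $\psi$ is convex and tends to $0$, so $\psi'$ tends to $0$ too. Integrating twice gives $\psi(xt)=t^2\int_0^\infty(c-x)_+\psi''(ct)\,dc$. Therefore
\[
\frac{\sum_j w_j^*\psi(x_j^*t)}{\sum_i w_i\psi(x_it)}=E\rho(Z_t),
\]
where $Z_t$ has density proportional to $U(c)\psi''(ct)$ on $I$. Let $t_1<t_2$. By geometric concavity, $\psi''(ct_2)/\psi''(ct_1)$ is decreasing in $c$. Thus $Z_{t_2}$ is stochastically smaller than $Z_{t_1}$, and $E\rho(Z_{t_2})\le E\rho(Z_{t_1})$.
\end{proof}

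\begin{proof}[\bf Proof of Lemma \ref{lem:key}]
We write $s^2k_\beta''/k_\beta$ as a sum of four positive terms and control the logarithmic derivative of each.

\emph{Step 1: auxiliary functions.} For $s>0$ put
\begin{equation}\label{eq:BC}
B=\frac{s}{e^s-1},\quad C=\frac{s}{1-e^{-s}},\quad u=1-B,\quad v=C-1,\quad d=v-u,\quad z=1-BC .
\end{equation}
Then $0<u<1$, $v>0$, $z<1$ and $uv=d+z$. Differentiation gives $D\log B=-v$ and $D\log C=u$. Consequently
\begin{equation}\label{eq:ode}
Du=(1-u)v=u-z,\qquad Dv=v+z,\qquad Dd=d+2z,\qquad Dz=(1-z)d .
\end{equation}
Since $BC=s^2/(2(\cosh s-1))$ and $B+C=s\sinh s/(\cosh s-1)$, we have
\[
(\cosh s-1)\,z=\sum_{l\ge2}\frac{s^{2l}}{(2l)!},\qquad
(\cosh s-1)\,d=\sum_{l\ge2}(2l-2)\frac{s^{2l}}{(2l)!}.
\]
Thus $z>0$ and $d>0$. The quotient $\sigma=d/z$ is the mean of $2l-2$ under weights proportional to $s^{2l}/(2l)!$, $l\ge2$, and $D\sigma$ is the corresponding variance. So $\sigma$ is increasing, with $\sigma(0+)=2$.

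It follows that $uv=d+z\ge3z$. Also $v>u$, so $u-z=(1-u)v\ge u-u^2$. We record that
\begin{equation}\label{eq:small}
u^2\le uv,\qquad z\le u^2,\qquad z\le uv/3 .
\end{equation}

\emph{Step 2: the second derivative.} We have $k_\beta=BC^{-\beta}$, so $Dk_\beta=-wk_\beta$ with $w=\beta u+v>0$. In particular $k_\beta'<0$, and both $k_\beta$ and $k_\beta'$ tend to $0$ at infinity. Next, $s^2k_\beta''=(D^2-D)k_\beta=Pk_\beta$, where by \eqref{eq:ode}
\[
P=w^2+w-Dw=w^2+(\beta-1)z .
\]
Using $uv=d+z$ and $v^2-z=(1+v)d=Cd$, we obtain
\begin{equation}\label{eq:P}
P=\beta^2u^2+3\beta z+2\beta d+Cd .
\end{equation}
Call the four terms $P_1,\dots,P_4$. They are positive, so $k_\beta''>0$.

\emph{Step 3: the four terms.} Let $e_j=D\log P_j$. By \eqref{eq:ode},
\[
e_1=2-\frac{2z}{u},\qquad e_2=(1-z)\sigma,\qquad e_3=1+\frac2\sigma,\qquad e_4=e_3+u .
\]
The function $e_3$ is decreasing and at most $2$. Since $D\log(1-z)=-d$, $D\log\sigma=e_3-e_2$ and $z\sigma=d$,
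\[
D\log e_2=-d+e_3-e_2=1+\frac2\sigma-\sigma\le0 .
\]
So $e_2$ is decreasing, and $e_2\le e_2(0+)=2$. Since $\sigma\ge2$ and $u<1$,
\[
D\log\frac zu=e_2-1+\frac zu\ge2(1-z)-1+z=1-z>0 .
\]
So $e_1$ is decreasing as well. As $Du>0$, we conclude that
\begin{equation}\label{eq:De}
De_j\le Du,\qquad j=1,\dots,4 .
\end{equation}

Furthermore $e_2\ge2-2z\ge e_1$. The bound $e_2\le2$ gives $2/\sigma\ge1-z$, and hence $e_4\ge e_3\ge2-z\ge e_1$. All four $e_j$ therefore lie in the interval $[2-2z/u,\,2+u]$.

\emph{Step 4: geometric concavity of $k_\beta''$.} Let $V$ be the variance of $e_1,\dots,e_4$ under the probabilities $P_j/P$. A variable confined to an interval of length $\ell$ has variance at most $\ell^2/4$. By \eqref{eq:small},
\[
V\le\frac14\Bigl(u+\frac{2z}u\Bigr)^2=\frac{u^2}4+z+\frac{z^2}{u^2}
\le\frac{uv}4+z+\frac{uv}3\le uv+z=Dd .
\]
Together with \eqref{eq:De}, this gives
\[
D^2\log P=\sum_{j=1}^4\frac{P_j}{P}\,De_j+V\le Du+Dd=Dv .
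\]
Hence $D^2\log k_\beta''=D^2\log P-Dw\le-\beta Du<0$.

\emph{Step 5: the function $\psi_\beta$.} The function $g(y)=e^yk_\beta''(e^y)$ is log-concave, and $-k_\beta'(e^y)=\int_y^\infty g$. This tail integral is log-concave too, because
\[
\frac1{g(y)}\int_y^\infty g=\int_0^\infty\frac{g(y+\eta)}{g(y)}\,d\eta
\]
is decreasing in $y$. So $-k_\beta'$ is geometrically concave. Finally, $\psi_\beta$ tends to $0$ at infinity, and
\[
\psi_\beta'(y)=-k_\beta(y^{1/\beta})<0,\qquad
\psi_\beta''(y)=\frac1\beta\,y^{1/\beta-1}\bigl(-k_\beta'(y^{1/\beta})\bigr).
\]
The last function is positive and geometrically concave.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:maj}]
Put $\kappa=\beta/r$, $x_i=\alpha_i^r$ and $y_i=(\alpha_i^*)^r$. Clearly (ii) implies (i).

Assume (i), and let $\alpha_i<\alpha_j$. For $0<\epsilon\le x_j-x_i$, form $\bm y$ from $\bm x$ by replacing $x_i,x_j$ with $x_i+\epsilon,x_j-\epsilon$. Then $\bm y\maj\bm x$, so Lemma \ref{lem:nec} gives
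\[
p_i\bigl[(x_i+\epsilon)^\kappa-x_i^\kappa\bigr]\ge p_j\bigl[x_j^\kappa-(x_j-\epsilon)^\kappa\bigr].
\]
If $\kappa\le1$, take $\epsilon=x_j-x_i$. If $\kappa>1$, divide by $\epsilon$ and let $\epsilon\downarrow0$. In both cases we get (iii).

Assume (iii), and let $\bm\alpha^*,\bm p^*$ be as in (ii). Label the components of $R$ so that $\alpha_i$ increases and $p_i\alpha_i^{(\beta-r)_+}$ decreases in $i$. Then $p_i$ decreases too. Label the components of $R^*$ so that $\alpha_i^*$ increases. All the partial sums of $y_i-x_i$ and of $p_i-p_i^*$ are now nonnegative. By convexity or concavity of the power function,
\[
p_i(y_i^\kappa-x_i^\kappa)\ge h_i(y_i-x_i),\qquad
h_i=\begin{cases}\kappa p_ix_i^{\kappa-1},&\kappa\ge1,\\ \kappa p_iy_i^{\kappa-1},&\kappa<1 .\end{cases}
\]
In both cases $h_i$ is positive and decreasing in $i$. By Lemma \ref{lem:abel}, all the partial sums of $p_i(y_i^\kappa-x_i^\kappa)$ are nonnegative.

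Put $\tau=t^\beta$. By Lemma \ref{lem:key}, $\psi_\beta$ is convex, and both $-\psi_\beta'(y_i^\kappa\tau)$ and $\psi_\beta(y_i^\kappa\tau)$ are positive and decreasing in $i$. From \eqref{eq:rep} and convexity,
\[
\bar F_R(x)-\bar F_{R^*}(x)\ge
\tau\sum_i\bigl(-\psi_\beta'(y_i^\kappa\tau)\bigr)\,p_i(y_i^\kappa-x_i^\kappa)
+\sum_i\psi_\beta(y_i^\kappa\tau)\,(p_i-p_i^*).
\]
Both sums are nonnegative by Lemma \ref{lem:abel}. This proves (ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:screen}]
Apply Lemma \ref{lem:nec} to each screened pair. It shows that the usual stochastic order for all $c\ge a$ implies \eqref{eq:hr}, and that the reversed hazard rate order for all $c\ge a$ implies \eqref{eq:lr}. Conditions \eqref{eq:hr} and \eqref{eq:lr} are inherited by every screened pair. It therefore suffices to prove the last sentence of the theorem.

Condition \eqref{eq:hr} says that
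\[
\sum_i p_i\delta_{\alpha_i^\beta}\le_{mit}\sum_j p_j^*\delta_{(\alpha_j^*)^\beta}.
\]
By Lemma \ref{lem:key} we may apply Lemma \ref{lem:tp} with $\psi=\psi_\beta$, in the variable $t^\beta$. By \eqref{eq:rep}, $\bar F_R/\bar F_{R^*}$ is increasing.

Condition \eqref{eq:lr} says that
\[
\sum_i p_i\alpha_i^\beta\delta_{\alpha_i}\le_{mit}\sum_j p_j^*(\alpha_j^*)^\beta\delta_{\alpha_j^*}.
\]
Lemma \ref{lem:tp} with $\psi=k_\beta$ and \eqref{eq:rep} show that $f_R/f_{R^*}$ is increasing.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:uni}]
For the first line of the theorem take $x_l=z_l^\beta$, $w_l=\pi_l$, $w_l^*=\pi_l^*$. For the second take $x_l=z_l$, $w_l=\pi_lz_l^\beta$, $w_l^*=\pi_l^*z_l^\beta$. In both cases $w_l^*/w_l=L_l$. Let $W_l=\sum_{i\le l}w_i$, and let $M_l=W_l^{-1}\sum_{i\le l}w_ix_i$ when $W_l>0$. Define $W_l^*$ and $M_l^*$ likewise.

The moment inequality in the theorem is $M_N\le M_N^*$, and it is necessary by Lemma \ref{lem:nec}. Assume that it holds. By Theorem \ref{thm:screen}, it is enough to show that $w_1>0$ and that $M_l\le M_l^*$ whenever $W_l^*>0$.

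When $W_l,W_l^*>0$, put $\rho_l=W_l^*/W_l$. Then
\begin{equation}\label{eq:mean}
W_l^*(M_l^*-M_l)=\sum_{i\le l}(w_i^*-\rho_lw_i)\,x_i .
\end{equation}
The coefficients $w_i^*-\rho_lw_i$ sum to zero and have the signs of $L_i-\rho_l$.

Suppose that $w_1=0$. Then $L_1=\infty$, so the whole sequence $L_i$ is decreasing. For $l=N$ the coefficients in \eqref{eq:mean} are first positive and then nonpositive, and some are negative. Since $x_i$ is strictly increasing, this gives $M_N^*<M_N$, a contradiction. Hence $w_1>0$.

Now suppose that $W_l^*>0$ and $M_l>M_l^*$ for some $l$, and take the largest such $l$. Then $l<N$. By unimodality, $\{i:L_i\ge\rho_l\}$ is an interval. If it contained $l$, the coefficients in \eqref{eq:mean} would be first negative and then nonnegative, giving $M_l^*\ge M_l$. So the interval does not contain $l$. It contains some $i<l$, because the coefficients sum to zero. Hence $L_{l+1}<\rho_l$, which gives $W_l/W_{l+1}\le W_l^*/W_{l+1}^*$. Therefore
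\[
x_{l+1}-M_{l+1}=\frac{W_l}{W_{l+1}}(x_{l+1}-M_l)
<\frac{W_l^*}{W_{l+1}^*}(x_{l+1}-M_l^*)=x_{l+1}-M_{l+1}^* .
\]
Thus $M_{l+1}>M_{l+1}^*$, contrary to the choice of $l$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Dividing all the $\alpha_i$ and $\alpha_j^*$ by $a$ multiplies $\log(1+R)$ and $\log(1+R^*)$ by $a$. It changes neither the weights \eqref{eq:q}, nor the hypotheses, nor the conclusion. So assume $a=1$.

With $B$ and $v$ as in \eqref{eq:BC}, put
\[
g_\beta(s)=s^\beta k_\beta(s)=B(s)(1-e^{-s})^\beta,\qquad
\varepsilon_\beta=D\log g_\beta=\beta B-v .
\]
The function $\varepsilon_b$ is continuous and decreases strictly to $-\infty$, and $\varepsilon_\beta=\varepsilon_b+(\beta-b)B$. By \eqref{eq:rep}, $f_R(x)/f_{R^*}(x)=H(t)/H^*(t)$, where
\[
H(t)=\sum_i p_i\beta_i\,g_{\beta_i}(\alpha_it),\qquad
H^*(t)=\sum_j p_j^*\beta_j^*\,g_{\beta_j^*}(\alpha_j^*t).
\]
Fix $t>0$ and let $\lambda=D\log H^*(t)$. We must show that $DH(t)-\lambda H(t)\ge0$.

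\emph{Step 1: reduction to the kernel $k_b$.} For $\alpha>0$ define
\[
\phi(\alpha)=k_b(\alpha t)\bigl(\varepsilon_b(\alpha t)-\lambda\bigr),\qquad
\chi(\alpha)=k_b(\alpha t)B(\alpha t),\qquad
\theta(\alpha)=\frac{1-e^{-\alpha t}}{\alpha}.
\]
The functions $\chi$ and $\theta$ are positive and decreasing, and $\theta(\alpha)<1$ for $\alpha\ge1$. For $\alpha\ge1$ define also
\[
h(\alpha,\beta)=\begin{cases}\theta(\alpha)^{\beta-b},&\beta\le b,\\ (1-e^{-\alpha t})^{\beta-b},&\beta\ge b .\end{cases}
\]
Then $h$ is positive, increasing in $\alpha$ and decreasing in $\beta$, and $h(\alpha,b)=1$.

Since $g_\beta(\alpha t)=(\alpha t)^bk_b(\alpha t)(1-e^{-\alpha t})^{\beta-b}$, the definition \eqref{eq:q} gives
\[
p_i\beta_i\,g_{\beta_i}(\alpha_it)=t^bq_i\,\theta(\alpha_i)^{\beta_i-b}k_b(\alpha_it),\qquad
p_j^*\beta_j^*\,g_{\beta_j^*}(\alpha_j^*t)=t^bq_j^*\,h(\alpha_j^*,\beta_j^*)\,k_b(\alpha_j^*t).
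\]
As $DH^*(t)=\lambda H^*(t)$, it follows that
\begin{align}
t^{-b}\bigl(DH(t)-\lambda H(t)\bigr)&=\sum_i q_i\,\theta(\alpha_i)^{\beta_i-b}\bigl[\phi(\alpha_i)+(\beta_i-b)\chi(\alpha_i)\bigr],\label{eq:H}\\
0&=\sum_j q_j^*\,h(\alpha_j^*,\beta_j^*)\bigl[\phi(\alpha_j^*)+(\beta_j^*-b)\chi(\alpha_j^*)\bigr].\label{eq:Hs}
\end{align}

\emph{Step 2: the mixture $R^*$.} We have $h(\alpha,\beta)\ge1$ for $\beta\le b$ and $h(\alpha,\beta)\le1$ for $\beta\ge b$. In both cases $h(\alpha,\beta)(b-\beta)\ge b-\beta$. By \eqref{eq:Hs},
\begin{equation}\label{eq:X}
\sum_j q_j^*\,h(\alpha_j^*,\beta_j^*)\,\phi(\alpha_j^*)\ge\sum_j\chi(\alpha_j^*)\,q_j^*(b-\beta_j^*)\ge0 .
\end{equation}
The last inequality follows from (C2) and Lemma \ref{lem:abel}.

In particular $\phi(\alpha_j^*)\ge0$ for some $j$. Since $\varepsilon_b$ decreases strictly to $-\infty$, the function $\phi$ has a unique zero $\alpha_0$, and $\alpha_0\ge1$. It is positive on $(0,\alpha_0)$ and negative on $(\alpha_0,\infty)$. Because $h$ increases in $\alpha$, we have $h(\alpha,\beta)\phi(\alpha)\le h(\alpha_0,\beta)\phi(\alpha)$ for all $\alpha\ge1$. So \eqref{eq:X} yields
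\[
\sum_j h(\alpha_0,\beta_j^*)\,q_j^*\phi(\alpha_j^*)\ge0 .
\]
The function $h(\alpha_0,\cdot)$ is positive and decreasing. By Lemma \ref{lem:abel}, the partial sums $\int\phi\,d\mu^*_{\beta_j^*}$ cannot all be negative. Choose $j_0$ such that $\nu^*=\mu^*_{\beta_{j_0}^*}$ satisfies $\int\phi\,d\nu^*\ge0$.

\emph{Step 3: passage from $R^*$ to $R$.} For a finite nonzero discrete measure $\nu$, let $N_\nu(\tau)=\int k_b(\alpha\tau)\,d\nu(\alpha)$. Since $Dk_b=(\varepsilon_b-b)k_b$,
\[
\int\phi\,d\nu=N_\nu(t)\bigl[D\log N_\nu(t)+b-\lambda\bigr].
\]
The bracket is nonnegative for $\nu=\nu^*$. By (C1) and Lemmas \ref{lem:tp} and \ref{lem:key}, the ratio $N_{\mu_{\beta_i}}/N_{\nu^*}$ is increasing for every $i$. So the bracket is also nonnegative for $\nu=\mu_{\beta_i}$, that is,
\begin{equation}\label{eq:partial}
\int\phi\,d\mu_{\beta_i}\ge0,\qquad i=1,\dots,n .
\end{equation}

\emph{Step 4: the mixture $R$.} Every $\beta_i$ is at least $b$, so the terms with $\chi$ in \eqref{eq:H} are nonnegative. The function $\theta^{\beta_i-b}$ is decreasing, and $\phi$ changes sign from positive to negative at $\alpha_0$. Hence $\theta(\alpha_i)^{\beta_i-b}\phi(\alpha_i)\ge\theta(\alpha_0)^{\beta_i-b}\phi(\alpha_i)$, and
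\[
t^{-b}\bigl(DH(t)-\lambda H(t)\bigr)\ge\sum_i\theta(\alpha_0)^{\beta_i-b}\,q_i\phi(\alpha_i).
\]
Since $\alpha_0\ge1$, we have $\theta(\alpha_0)<1$, so $\theta(\alpha_0)^{\beta-b}$ is decreasing in $\beta$. By \eqref{eq:partial} and Lemma \ref{lem:abel}, the right-hand side is nonnegative. As $t$ was arbitrary, $H/H^*$ is increasing, and $R^*\le_{lr}R$.
\end{proof}

\end{document}
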